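\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{algo}[theo]{Algorithm}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Card}{\operatorname{Card}}

\begin{document}

\title{A short proof of the large deviations principle for the\\ idealized Adaptive Multilevel Splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Adaptive Multilevel Splitting (AMS) algorithm estimates a small probability $p=\PP(X>a)$ with $n$ replicas, $k$ of which are resampled at each iteration. Br\'ehier proved that, in an idealized setting and for fixed $k$, the estimator satisfies a Large Deviations Principle as $n\to+\infty$. His proof requires the asymptotic solution of a differential equation of order $k$.

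We give a short proof, in which the logarithm of the estimator is bounded from above and from below by multiples of two Poisson random variables. The bounds follow from the lack of memory of the exponential law. The argument covers every sequence $k=o(n)$ at no extra cost. We also correct the value of the rate function at one endpoint.
\end{abstract}

\noindent\textit{Keywords:} rare events, multilevel splitting, large deviations, Poisson process.\\
\textit{MSC:} 65C05; 65C35; 60F10.

\section{Introduction}

Failures of reliable systems and transitions between metastable states of molecules are too rare to be observed in a direct Monte-Carlo simulation of reasonable size. Splitting methods, which go back to \cite{KH51}, reach such an event through a sequence of more likely ones. For an event $\{X>a\}$, where $X$ is a real random variable, this amounts to placing intermediate levels below $a$.

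The Adaptive Multilevel Splitting algorithm \cite{CG07} chooses these levels during the simulation. At each iteration, the $k$-th smallest of $n$ replicas defines the new level, and the $k$ smallest replicas are sampled again above it. The output is an estimator $\hat p^{n,k}$ of $p=\PP(X>a)$. The setting is called idealized when $X$ has no atom and the resampling is exact.

Several properties of $\hat p^{n,k}$ are known in this setting. For $k=1$, the number of iterations is a Poisson random variable \cite{GHM11} (see also \cite{Wal15}), so the law of the estimator is explicit. For general $k$, unbiasedness was proved in \cite{BLR15}. For fixed $k$ and $n\to+\infty$, a Central Limit Theorem was proved in \cite{BGT16}, and a Large Deviations Principle in \cite{Bre15}. These three papers study an integral equation in the initial level of the algorithm, and the asymptotic results are obtained by turning it into a differential equation of order $k$. To our knowledge, no other proof of the Large Deviations Principle for $k>1$ has appeared.

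In this paper, we deduce the theorem of \cite{Bre15} from the inequalities
\[
\frac{\Pi_-}{n}\le -\log \hat p^{n,k}\le \frac{\Pi_+}{n-k},
\]
where $\Pi_-$ and $\Pi_+$ are Poisson random variables with means $-(n-k)\log p$ and $-n\log p$. To see why they hold, discard the replicas one at a time. The number $r$ of replicas present always stays between $n-k$ and $n$. After a change of variable, removals occur at rate $r$, and each of them multiplies the estimator by $1-1/r$. It remains to replace $r$ by its extreme values.

The ingredients have the following origins. The change of variable comes from \cite{GHM11,BLR15}. Lemma~\ref{lem:spacings} is an iterated form of R\'enyi's representation of exponential order statistics \cite{Ren53}. Treating a batch of removals as single removals from a population of varying size is a known device in nested sampling: see \cite{HHHL19}, \cite[Section 4]{FHS21}, where a similar telescoping product appears, and \cite[Appendix D.2]{YKH26}. As in \cite{Bre15}, we conclude by applying the G\"artner--Ellis Theorem to $\log\hat p^{n,k}$. Our contribution is the two-sided Poisson bound and its use in place of the differential equation. No result on the AMS algorithm is assumed.

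Section~\ref{sect:desc} describes the algorithm and reduces it to the exponential case. The theorem is stated in Section~\ref{sect:LDP}. It is deduced from the Poisson bounds in Section~\ref{sect:strategy}, and these bounds are proved in Section~\ref{sect:proof}. Section~\ref{sect:comp} compares the two proofs, and Section~\ref{sect:conclusion} concludes.

\section{Description of the algorithm}\label{sect:desc}

\subsection{Assumptions}

Throughout, $X$ is a positive random variable whose cumulative distribution function $F$ is continuous, and $a>0$ is such that $p=\PP(X>a)\in(0,1)$. We set
\[
\theta=-\log p\in(0,+\infty).
\]
We write $\mathcal L(X\mid X>z)$ for the law of $X$ given $X>z$, and $\mathcal E(1)$ for the exponential law with mean $1$. The $i$-th smallest entry of a vector $x$ is denoted by $x_{(i)}$.

\subsection{The algorithm}

Let $n$ and $k$ be integers with $1\le k\le n-1$.

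\begin{algo}[Adaptive Multilevel Splitting]\label{algo}
~

\noindent\textbf{Initialization.} Draw a vector $X^0$ of $n$ independent copies of $X$. Set $Z^1=X^0_{(k)}$.

\noindent\textbf{Iterations.} For $j=1,2,\ldots$, as long as $Z^j<a$:
\begin{itemize}
\item draw $k$ new replicas which, given the past, are independent with law $\mathcal L(X\mid X>Z^j)$;
\item form $X^j$ by substituting them for the $k$ smallest entries of $X^{j-1}$, and set $Z^{j+1}=X^j_{(k)}$.
\end{itemize}

\noindent\textbf{Output.} With $J=\min\{j\ge0:\ Z^{j+1}\ge a\}$, return
\begin{equation}\label{eq:estimator}
\hat p^{n,k}=\Bigl(1-\frac kn\Bigr)^{J}\,\frac{\Card\{i:\ X_i^J\ge a\}}{n}.
\end{equation}
\end{algo}

Every replica is drawn from a law without atoms, so almost surely there are no ties. The almost sure finiteness of $J$ is obtained in Section~\ref{sect:bounds}.

\subsection{Reduction to the exponential case}\label{sect:expo}

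Let $H=-\log(1-F)$. This function is non-decreasing, with $H(0)=0$ and $H(a)=\theta$. If $0\le z<a$ and $Y$ has law $\mathcal L(X\mid X>z)$, then the cumulative distribution function of $Y$ is continuous and equals $1-e^{-(H(y)-H(z))}$ for $y\ge z$. Its value at $Y$ is uniform on $(0,1)$, so $H(Y)-H(z)$ has law $\mathcal E(1)$. In particular, almost surely $H(Y)\neq\theta$, and then $Y<a$ if and only if $H(Y)<\theta$.

Since $H$ also commutes with taking order statistics, applying $H$ to all the replicas produces a run of Algorithm~\ref{algo} for the law $\mathcal E(1)$ and the threshold $\theta$, with the same $J$ and the same $\hat p^{n,k}$. We may therefore assume in the proofs that $X$ has law $\mathcal E(1)$ and that $a=\theta$. In this case a new replica is the current level plus an $\mathcal E(1)$ variable independent of the past.

\section{The Large Deviations Principle}\label{sect:LDP}

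A sequence $(V_n)$ of real random variables satisfies a Large Deviations Principle with good rate function $I:\R\to[0,+\infty]$ if the sets $\{I\le c\}$, $c\in\R$, are compact and if, for all open sets $O$ and closed sets $C$,
\[
\liminf_{n\to+\infty}\frac1n\log\PP(V_n\in O)\ge-\inf_O I,
\qquad
\limsup_{n\to+\infty}\frac1n\log\PP(V_n\in C)\le-\inf_C I.
\]

\begin{theo}\label{th:LDP}
Let $p\in(0,1)$. Let $k\ge1$ be fixed or, more generally, let $k=k_n\ge1$ satisfy $k_n/n\to0$. As $n\to+\infty$, the estimators $\hat p^{n,k}$ satisfy a Large Deviations Principle with the good rate function
\begin{equation}\label{eq:I}
I(y)=\begin{cases}
\log(y)\log\Bigl(\dfrac{\log p}{\log y}\Bigr)+\log\Bigl(\dfrac yp\Bigr)&\text{if }0<y<1,\\[2mm]
-\log p&\text{if }y=1,\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
\end{theo}

For fixed $k$, this is Theorem 3.1 of \cite{Bre15}, up to the following correction.

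\begin{rem}
The rate function $\tilde I$ printed in the arXiv version of \cite{Bre15} equals $I$ except that $\tilde I(1)=+\infty$. This value is not correct. Indeed, $\hat p^{n,k}=1$ exactly when all the initial replicas are at least $a$, so
\[
\PP(\hat p^{n,k}=1)=p^n,
\]
which contradicts the upper bound with $\tilde I$ for $C=\{1\}$.

Nothing is lost by the correction. As $I$ is continuous on $(0,1]$, the functions $I$ and $\tilde I$ have the same infimum on every open set. If their infima on a closed set $C$ differ, then $1\in C$ and $\inf_C\tilde I>-\log p$. In that case the upper bound with $\tilde I$ is false, since $\PP(\hat p^{n,k}\in C)\ge p^n$.
\end{rem}

\section{Strategy of the proof}\label{sect:strategy}

All that we need to know about the algorithm is contained in the next statement.

\begin{propo}\label{prop:poisson}
For all $1\le k\le n-1$, the algorithm stops almost surely, and $\hat p^{n,k}$ can be coupled with Poisson random variables $\Pi_-$ and $\Pi_+$, with means $(n-k)\theta$ and $n\theta$, so that almost surely
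\begin{equation}\label{eq:poisson}
\frac{\Pi_-}{n}\le-\log\hat p^{n,k}\le\frac{\Pi_+}{n-k}.
\end{equation}
\end{propo}

We combine it with the two general theorems that are also used in \cite{Bre15}.
\begin{itemize}
\item \emph{G\"artner--Ellis Theorem} \cite[Theorem 2.3.6]{DZ98}. Suppose that $\frac1n\log\E[e^{n\lambda V_n}]\to\Lambda(\lambda)$ for every $\lambda\in\R$, where $\Lambda$ is finite and differentiable on $\R$. Then $(V_n)$ satisfies a Large Deviations Principle with the good rate function $\Lambda^*(z)=\sup_{\lambda\in\R}(\lambda z-\Lambda(\lambda))$.
\item \emph{Contraction principle} \cite[Theorem 4.2.1]{DZ98}. If $(V_n)$ satisfies a Large Deviations Principle with a good rate function $K$ and $f:\R\to\R$ is continuous, then $(f(V_n))$ satisfies one with the good rate function $y\mapsto\inf\{K(z):f(z)=y\}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:LDP}]
Fix $\lambda\in\R$. A Poisson variable $\Pi$ with mean $t$ satisfies $\log\E[e^{s\Pi}]=t(e^s-1)$ for all $s\in\R$. By \eqref{eq:poisson}, the quantity $\frac1n\log\E\bigl[\exp(n\lambda\log\hat p^{n,k})\bigr]$ thus lies between
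\[
\frac{n-k}{n}\,\theta\bigl(e^{-\lambda}-1\bigr)
\qquad\text{and}\qquad
\theta\bigl(e^{-\lambda n/(n-k)}-1\bigr),
\]
in an order that depends on the sign of $\lambda$. As $k/n\to0$, both converge to $\Lambda(\lambda)=\theta(e^{-\lambda}-1)$. The G\"artner--Ellis Theorem therefore applies to $\log\hat p^{n,k}$.

For $z\ge0$, the function $\lambda\mapsto\lambda z-\Lambda(\lambda)$ is increasing, and letting $\lambda\to+\infty$ gives $\Lambda^*(0)=\theta$ and $\Lambda^*(z)=+\infty$ if $z>0$. For $z<0$, this concave function is maximal when $e^{-\lambda}=-z/\theta$, which gives $\Lambda^*(z)=-z\log(-z/\theta)+z+\theta$. Hence $\Lambda^*(\log y)=I(y)$ for all $y>0$, and the contraction principle with $f=\exp$ ends the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:poisson}}\label{sect:proof}

We work in the exponential case of Section~\ref{sect:expo}. We also let the iterations continue forever, which changes neither $J$ nor $\hat p^{n,k}$.

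\subsection{Removing the replicas one at a time}

In each iteration, remove the $k$ smallest replicas one by one in increasing order, and insert the $k$ new replicas just after the last of these removals. Let $T_0=0$, and let $T_1<T_2<\cdots$ be the successive removed values. Thus
\begin{equation}\label{eq:T}
T_{kj+i}=X^j_{(i)}\quad(j\ge0,\ 1\le i\le k),\qquad Z^j=T_{kj}\quad(j\ge1).
\end{equation}
The number of replicas present just before the $(m+1)$-th removal is
\[
r_m=n-(m\bmod k)\in\{n-k+1,\ldots,n\}.
\]

\begin{lemme}\label{lem:spacings}
The random variables $E_m=r_m(T_{m+1}-T_m)$, $m\ge0$, are i.i.d.\ with law $\mathcal E(1)$.
\end{lemme}

\begin{proof}
Take $r\ge2$ independent $\mathcal E(1)$ variables. Let $\xi$ be their minimum, and let $\xi_1,\ldots,\xi_{r-1}$ be the others in their original order. Summing over the $r$ possible positions of the minimum, we get, for $s,u_1,\ldots,u_{r-1}\ge0$,
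\[
\PP\bigl(r\xi>s,\ \xi_i-\xi>u_i\text{ for all }i\bigr)
=r\int_{s/r}^{+\infty}e^{-t}\prod_{i=1}^{r-1}e^{-(t+u_i)}\,dt
=e^{-s-u_1-\cdots-u_{r-1}}.
\]
So $r\xi,\ \xi_1-\xi,\ldots,\xi_{r-1}-\xi$ are again i.i.d.\ with law $\mathcal E(1)$.

List the replicas in their order of creation. We prove the following claim by induction on $m$: just before the $(m+1)$-th removal, the variables $E_0,\ldots,E_{m-1}$ and the excesses over $T_m$ of the $r_m$ replicas present are i.i.d.\ with law $\mathcal E(1)$.

For $m=0$, this is the initialization. Suppose that it holds for $m$. The smallest excess is $T_{m+1}-T_m$. By the computation above, $E_0,\ldots,E_m$ and the excesses over $T_{m+1}$ of the $r_m-1$ survivors are i.i.d.\ with law $\mathcal E(1)$. If $k$ does not divide $m+1$, this is the claim for $m+1$. Otherwise $T_{m+1}$ is the current level, and $k$ new replicas are inserted. Their excesses over $T_{m+1}$ are i.i.d.\ with law $\mathcal E(1)$ and independent of the past, so the claim holds for $m+1$ in this case too.
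\end{proof}

\subsection{The Poisson bounds}\label{sect:bounds}

By Lemma~\ref{lem:spacings}, the sums $S_m=E_0+\cdots+E_{m-1}$, $m\ge1$, are the points of a Poisson process of rate $1$. Let $\Pi_-$ and $\Pi_+$ be the numbers of these points below $(n-k)\theta$ and below $n\theta$. They are Poisson variables with the required means. Let
\[
N=\Card\{m\ge1:\ T_m<\theta\}.
\]
Since $n-k\le r_i\le n$ for all $i$, we have $(n-k)T_m\le S_m\le nT_m$. So $S_m<(n-k)\theta$ implies $T_m<\theta$, which in turn implies $S_m<n\theta$. Therefore
\begin{equation}\label{eq:N}
\Pi_-\le N\le\Pi_+ .
\end{equation}

In particular $N$ is almost surely finite. Write $N=kj+\ell$ with $0\le\ell<k$. Since $T_N<\theta\le T_{N+1}$, the identities \eqref{eq:T} show that $J=j$ and that exactly $\ell$ entries of $X^J$ are smaller than $\theta$. The definition \eqref{eq:estimator} becomes
\[
\hat p^{n,k}=\Bigl(\frac{n-k}{n}\Bigr)^{j}\,\frac{n-\ell}{n}=\prod_{m=0}^{N-1}\frac{r_m-1}{r_m},
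\]
because the product telescopes over each of the $j$ complete blocks of $k$ factors, and over the last $\ell$ factors. Finally,
\[
\frac1n\le\log\frac{r_m}{r_m-1}=\int_{r_m-1}^{r_m}\frac{dt}{t}\le\frac1{n-k}.
\]
Summing over $m<N$ gives $N/n\le-\log\hat p^{n,k}\le N/(n-k)$. Together with \eqref{eq:N}, this is \eqref{eq:poisson}. The proofs of Proposition~\ref{prop:poisson} and of Theorem~\ref{th:LDP} are complete.\qed

\section{Comparison with the functional equation method}\label{sect:comp}

The two proofs share their first step, the change of variable, and their last step, the two general theorems of Section~\ref{sect:strategy}. In between, the proof of \cite{Bre15} requires:
\begin{itemize}
\item an integral equation for the Laplace transform (Proposition 5.2 there);
\item a differential equation of order $k$, with identities for its coefficients taken from \cite{BLR15} (Proposition 5.3);
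\item the asymptotics of $k$ boundary values (Lemma 5.4);
\item the asymptotics of $k$ complex characteristic roots, and the solution of a Vandermonde system (Proposition 5.6).
\end{itemize}
Section~\ref{sect:proof} replaces all four steps. It also explains why the rate function does not depend on $k$: this parameter enters \eqref{eq:poisson} only through the ratio $(n-k)/n$.

As \eqref{eq:poisson} is not asymptotic, it also yields estimates for finite $n$.

\begin{cor}
Let $1\le k\le n-1$ and $\rho=1-k/n$. Then
\begin{align*}
\PP\bigl(\hat p^{n,k}\ge y^{\rho}\bigr)&\le e^{-(n-k)I(y)}&&\text{for }p\le y<1,\\
\PP\bigl(\hat p^{n,k}\le y^{1/\rho}\bigr)&\le e^{-nI(y)}&&\text{for }0<y\le p.
\end{align*}
\end{cor}

\begin{proof}
Put $w=-\log y$, so that $I(y)=w\log(w/\theta)-w+\theta$. By \eqref{eq:poisson}, the two events imply $\Pi_-\le(n-k)w$ and $\Pi_+\ge nw$ respectively. Apply Markov's inequality to $(w/\theta)^{\Pi_-}$ in the first case, where $w\le\theta$, and to $(w/\theta)^{\Pi_+}$ in the second, where $w\ge\theta$.
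\end{proof}

\section{Conclusion and perspectives}\label{sect:conclusion}

Comparing the idealized AMS estimator with two Poisson variables gives its Large Deviations Principle for fixed $k$, and for all $k=o(n)$. Two questions raised in \cite{Bre15} are not treated here. When $k/n\to\alpha\in(0,1)$, the two sides of \eqref{eq:poisson} have different limits, so they no longer determine the rate function, although Lemma~\ref{lem:spacings} remains valid. When the resampling is only approximate, the lemma itself fails in general, and a different argument is needed.

\end{document}
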